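# A Fourth-Root Threshold for Stale-Iterate Mixing in Asynchronous SVRG with Sample-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous server can keep its learning rate independent of the delay by averaging its parameter with the stale copy that a worker has read. In real systems, however, a delay depends on the sample being processed, and this averaging then reweights the data. We determine, up to logarithmic factors, how much of this reweighting the distributed SVRG algorithm of Zhang, Zheng, and Kwok can tolerate. Consider smooth convex losses with a strongly convex average of condition number $\kappa$. Let $\theta$ be the mixing weight, $\tau$ the delay bound, and $\delta=\min\{1,\theta\tau\}$. For learning rates $\eta\le c\theta/L$ and sufficiently long stages, the outcome is governed by
$$\Lambda=\kappa\delta^2(\delta^2+\eta L).$$
If $\Lambda\lesssim 1/\log^4\kappa$, the algorithm converges linearly under every causal schedule. If $\Lambda\gtrsim\log\kappa$, there are a problem and a causal schedule on which its expected error grows exponentially. For small learning rates, the critical value of $\theta\tau$ is therefore $\kappa^{-1/4}$, up to a logarithm. The effect is nonlinear: quadratic objectives tolerate $\theta\tau$ of order $1/\log\kappa$.

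## Introduction

Large learning problems are often solved by a server and many workers that do not wait for one another. The gradients that reach the server are then stale. The usual remedy is to reduce the learning rate as the delay grows, which slows down learning.

The delayed proximal gradient (DPG) method (Feyzmahdavian, Aytekin, and Johansson 2014) offers another remedy. A worker takes a step from the parameter it has read, and the server averages the result into its current parameter with a weight $\theta$. Zhang, Zheng, and Kwok (2016) combined this idea with the stochastic variance reduced gradient (SVRG). Their theorem gives linear convergence to the optimum for every $\theta\in(0,1]$, with a learning rate that does not depend on the delay bound $\tau$.

Mixing has a side effect, however. When an update arrives, it erases a fraction $\theta$ of everything that was applied while it was being computed. The influence of a sample thus depends on when its task finishes. If the data are partitioned among unequal workers, or if some samples cost more than others, finishing times depend on the samples. The resulting bias does not vanish as the learning rate decreases. On the other hand, SVRG keeps the optimum a fixed point under any reweighting, so the bias might be harmless.

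We ask whether it is, and obtain matching conditions for convergence and divergence up to logarithmic factors. In particular, take any learning rate allowed by Zhang, Zheng, and Kwok, convex losses, and sufficiently long stages.

- If $\theta\tau\lesssim\kappa^{-1/4}/\log\kappa$, the algorithm converges linearly under every causal schedule.
- If $\min\{1,\theta\tau\}\gtrsim\kappa^{-1/4}$, it can diverge in expectation on a problem with two samples in the plane.

Treating the bias as a generic gradient error would only reach $\theta\tau\lesssim\kappa^{-1/2}$.

The next section reviews the algorithm and earlier work. We then describe the schedules, state and discuss the results, and conclude. The proofs are in two appendices.

## Related Work

The problem is to minimize $F(w)=\frac1N\sum_{i=1}^N f_i(w)$ over $w\in\mathbb R^d$.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.

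**Assumption 2.** $F$ is $\mu$-strongly convex.

Let $w^*$ be the minimizer, $\Delta(w)=F(w)-F(w^*)$, $\kappa=L/\mu$ and $\ell=1+\ln\kappa$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### Stochastic Variance Reduced Gradient

SVRG (Johnson and Zhang 2013) works in stages. A stage starts at a snapshot $\tilde w$ and uses the gradients of
$$\phi_i(w)=f_i(w)-f_i(\tilde w)-\langle\nabla f_i(\tilde w)-\nabla F(\tilde w),\,w-\tilde w\rangle .$$
These functions are convex and $L$-smooth, and their average is $F-F(\tilde w)$. Johnson and Zhang showed that
$$\frac1N\sum_{i=1}^N\|\nabla\phi_i(w)\|^2\le 4L\big(\Delta(w)+\Delta(\tilde w)\big).\tag{1}$$

### Mixing with a Stale Iterate

In the algorithm of Zhang, Zheng, and Kwok (2016), a stage consists of tasks $t=0,\dots,m-1$, numbered in the order of issue. As in their analysis, we use mini-batches of size one. Task $t$ has a random sample $i_t$ and reads a copy $\hat w_t$ of the server's parameter $w$. It is later *applied* by the update
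$$w\leftarrow(1-\theta)w+\theta\hat w_t-\eta\nabla\phi_{i_t}(\hat w_t).\tag{2}$$
When all $m$ tasks have been applied, $w$ becomes the next snapshot. We write $\tilde w^S$ for the snapshot after $S$ stages. Their theorem states linear convergence for $\eta<\mu\theta/(2L^2)$ and all large $m$.

For $\theta=0$, update (2) is asynchronous SVRG (Reddi et al. 2015; Mania et al. 2015). For $\theta>0$, it is the variance-reduced DPG update with worker step $\eta/\theta$, so the natural range of learning rates is $\eta\lesssim\theta/L$. The same mixing is used in FedAsync (Xie, Koyejo, and Gupta 2019).

### Sample-Dependent Delays

Leblond, Pedregosa, and Lacoste-Julien (2018) and Glasgow and Wootters (2020) explain how dependence between samples and delays breaks the unbiasedness used in asynchronous analyses. Guarantees for SGD under such dependence were given by Alistarh, De Sa, and Konstantinov (2018) and Mishchenko et al. (2022).

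Closest to our question, Dahan et al. (2026) and Mahran, Maranjyan, and Richtárik (2026) point out that down-weighting stale gradients favors fast samples or workers, and they design methods that avoid this. There, as in Wang et al. (2020), reweighting moves the solution. Here the solution stays fixed, and the issue is its stability.

For SGD with a bias of norm $\zeta$, the standard error floor is of order $\zeta^2/\mu$ (Ajalloeian and Stich 2020). By (1), changing the sample weights by a fraction $\delta$ gives $\zeta^2\lesssim\delta^2L\Delta$. This approach therefore needs $\delta\lesssim\kappa^{-1/2}$ for a stage to make progress.

## Mixing under Sample-Dependent Delays

### Schedules

Let $\theta\in[0,1]$, and let $\tau\ge1$ be an integer. Denote by $u_t$ the change in $w$ when task $t$ is applied. Let $\mathcal F_t$ be generated by the earlier stages, the samples $i_s$ with $s<t$, and the changes $u_s$ with $s<t-\tau$.

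**Assumption 3 (causal schedule).** Task $t$ reads only after all tasks $s<t-\tau$ have been applied. Its sample $i_t$ is uniform and independent of $\mathcal F_t$.

The first condition is the rule enforced by the server of Zhang, Zheng, and Kwok. The second says that a sample does not affect updates that must finish before its task starts. Otherwise, reading times and the order of application may depend on the samples in any way.

### Mixing Reweights the Samples

Suppose that $n\le\tau+1$ consecutive tasks all read the same parameter $w$. If they are applied in the order of samples $i_{(1)},\dots,i_{(n)}$, then (2) produces
$$w-\eta\sum_{r=1}^n(1-\theta)^{n-r}\,\nabla\phi_{i_{(r)}}(w).\tag{3}$$
Slow tasks receive larger weights. The relative size of the distortion is $\delta=\min\{1,\theta\tau\}$, whatever the learning rate.

### Convergence Analysis

The following theorem shows that a moderate distortion is harmless.

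**Theorem 4.** Let Assumptions 1–3 hold, and put $\rho=(\theta+\eta L)\tau$. There are absolute constants $c,C$ such that, if
$$\rho\le \frac c\ell,\qquad \kappa\delta^2(\rho^2+\eta L)\le\frac{c}{\ell^4},\qquad m\ge\frac{C}{\eta\mu},$$
then
$$\mathbb E\,\Delta(\tilde w^S)\le 2\sqrt\kappa\;2^{-S}\Delta(\tilde w^0).$$
If $F$ is quadratic, the second condition is not needed.

The second condition may look like an artifact of the proof. The next theorem shows that, in the natural range of learning rates, both of its terms are necessary up to logarithms.

**Theorem 5.** There are absolute constants $c,C$ with the following property. Let $0<\eta\le c\theta/L$, and suppose that either

- (a) $\kappa\delta^4\ge C$ and $\eta L\le c\delta^2/\ell$, or
- (b) $\kappa\delta^2\eta L\ge C$.

Then there are a problem satisfying Assumptions 1 and 2 and a point $\tilde w^0\ne w^*$ such that, for every sufficiently large $m$, some causal schedule gives
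$$\mathbb E\|\tilde w^{2S}-w^*\|^2\ge 3^S\|\tilde w^0-w^*\|^2\qquad\text{for all }S.$$
In case (a), one can take $N=d=2$.

Call a choice of $(L,\mu,\theta,\tau,\eta)$ *stable* if the bound of Theorem 4 holds for all problems, all causal schedules and all $m\ge C/(\eta\mu)$. Call it *unstable* if the conclusion of Theorem 5 holds.

**Corollary 6.** Let $0<\eta\le c\theta/L$ and $\Lambda=\kappa\delta^2(\delta^2+\eta L)$. The parameters are stable if $\Lambda\le c/\ell^4$, and unstable if $\Lambda\ge C\ell$.

*Proof.* In the first case $\delta^4\le\Lambda<1$. Hence $\delta=\theta\tau$ and $\rho\le2\delta\le2c^{1/4}/\ell$, and Theorem 4 applies. In the second case, let $c_0$ be the small constant in Theorem 5. If $\eta L\le c_0\delta^2/\ell$, then $\kappa\delta^4\ge\Lambda/2$ and (a) holds. Otherwise $\kappa\delta^2\eta L\ge\Lambda/(1+\ell/c_0)$ and (b) holds. ∎

**Corollary 7.** Let $0<\eta<\mu\theta/(2L^2)$. The parameters are stable if $\delta\le c\kappa^{-1/4}/\ell$. They are unstable, with $N=d=2$, if $\delta\ge C\kappa^{-1/4}$.

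*Proof.* Here $\eta L\le\theta/(2\kappa)\le\delta/(2\kappa)$. Substitute this into Theorems 4 and 5(a), using $\ell\le C\kappa^{1/2}$. ∎

### Discussion

The theorem of Zhang, Zheng, and Kwok is stated without a hypothesis relating delays to samples. Corollary 7 shows that one is needed: for large $\kappa$, even $\theta=1/2$ and $\tau=1$ can diverge. Our examples say nothing against the theorem when the schedule is independent of the samples.

The exponent $1/4$ comes from a cycle of two stages. Normalize $\mu=1$, and take a snapshot at distance one from $w^*$ with $\Delta\approx1$. Its sample gradients can have norm $\sqrt\kappa$ and nearly cancel. A bias $\delta$ turns them into a force $\delta\sqrt\kappa$. This force acts in a direction of high curvature, so it barely moves the iterate.

However, it can push the last iterate against the one-sided wall of a squared hinge loss. The wall's gradient has size about $\delta\sqrt\kappa$ and points partly along a direction of low curvature. In the next stage, this gradient is frozen in the snapshot. The bias now turns it into a force $\delta^2\sqrt\kappa$, which meets little resistance. The cycle amplifies the error once $\delta^2\sqrt\kappa\gg1$.

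In high dimension, sampling noise of relative size $\sqrt{\eta L}$ can replace the first use of the bias. This gives case (b). Theorem 4 shows that no other mechanism does substantially more damage.

## Conclusion

Under sample-dependent delays, mixing with a stale iterate does not remove the delay from the tuning of asynchronous SVRG. For $\eta\le c\theta/L$ and long stages, worst-case stability requires $\min\{1,\theta\tau\}\lesssim\kappa^{-1/4}$ and $\eta L\lesssim1/(\kappa\delta^2)$, and these conditions suffice, all up to logarithms. The exact logarithmic factors remain open. Our divergence result is in expectation, and it uses the fact that the algorithm takes the last iterate as its snapshot.

## Appendix A: Proof of Theorem 4

We bound the objective and the gradient norm at the end of a stage separately, and then combine the two bounds. Fix a stage and condition on the earlier ones. Assume $\rho\le1/4$, so that $\delta=\theta\tau$. Write $\|X\|_E=(\mathbb E\|X\|^2)^{1/2}$, and set
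$$g_t=\nabla\phi_{i_t}(\hat w_t),\qquad z_t=\tilde w+\sum_{s<t-\tau}u_s,\qquad \Delta_t=\mathbb E\Delta(z_t),$$
$$A=\max_{0\le t<m}\Delta_t,\qquad G=\sqrt{8LA}.$$
The point $z_t$ is $\mathcal F_t$-measurable and $z_0=\tilde w$. Hence (1) gives $\|\nabla\phi_{i_t}(z_t)\|_E\le G$.

### A weighted virtual iterate

The first lemma adapts the virtual iterates of Mania et al. (2015) to mixing.

**Lemma 8.** There are random weights $\omega_t\in[1-2\delta,1]$ such that the sequence
$$x_0=\tilde w,\qquad x_{t+1}=x_t-\eta\omega_tg_t$$
ends at the next snapshot $x_m$. Moreover, for $t<m$,
$$\|g_t\|_E\le2G,\qquad \|\hat w_t-z_t\|_E\le4\eta\tau G,\qquad\|x_t-z_t\|_E\le4\eta\tau G,\qquad \|x_t-w^*\|_E^2\le\frac{18A}\mu .$$

*Proof.* Let $O_t$ be the set of tasks applied between the read of task $t$ and its application. By Assumption 3, $s\in O_t$ implies $0<|s-t|\le\tau$. Update (2) says that
$$u_t=-\eta g_t-\theta\sum_{s\in O_t}u_s.\tag{4}$$

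Define $\omega_s=1-\theta\sum_{t:\,s\in O_t}\omega_t$, in reverse order of application. The sum has at most $2\tau$ terms, so by induction $\omega_s\in[1-2\delta,1]$. By (4),
$$x_k=\tilde w+\sum_s\Big(\omega_s\mathbf 1_{s<k}+\theta\sum_{t<k:\,s\in O_t}\omega_t\Big)u_s .$$
Each coefficient lies in $[0,1]$. It equals $1$ if $s<k-\tau$ or $k=m$, and it equals $0$ if $s\ge k+\tau$. In particular, $x_m$ is the next snapshot.

Let $U=\max_s\|u_s\|_E$. The formula above gives $\|x_t-z_t\|_E\le2\tau U$. Also, $\hat w_t-z_t$ is a sum of some of the $u_s$ with $0<|s-t|\le\tau$. Hence $\|\hat w_t-z_t\|_E\le2\tau U$ and $\|g_t\|_E\le G+2L\tau U$.

Now (4) gives $U\le\eta G+2\rho U$, so $U\le2\eta G$. This proves the first three bounds. The last follows from $\|z_t-w^*\|_E^2\le2A/\mu$ and $(4\eta\tau G)^2\le8A/L$. ∎

The weights depend on the future, and we use only their range.

### The objective at the end of a stage

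Define $Q(w)=\ell^2\delta^2\|\nabla F(w)\|^2/\mu$, and abbreviate $Q=Q(\tilde w)$. The point of the next lemma is that $Q$ involves the full gradient, which can be much smaller than the sample gradients.

**Lemma 9.** If $\rho\le c/\ell$ and $m\ge C/(\eta\mu)$, then for an absolute constant $C_1\ge1$,
$$A\le3\Delta_0+C_1Q,\qquad \mathbb E\Delta(x_m)\le\tfrac14\Delta_0+C_1Q .$$
For quadratic $F$, both bounds hold with $Q$ replaced by $0$.

*Proof.* Let $H$ be the maximum of $\mathbb E|\langle\nabla F(\tilde w),y-\tilde w\rangle|$ over $y\in\{w^*,z_0,\dots,z_{m-1}\}$. Strong convexity gives
$$H\le\|\nabla F(\tilde w)\|\sqrt{8A/\mu}.$$
For quadratic $F$, the Cauchy–Schwarz inequality in the Hessian norm gives $H\le4A$.

*One step.* Fix $y\in\{w^*,z_0,\dots,z_t\}$. By convexity, $\phi_i(y)\ge\langle\nabla F(\tilde w),y-\tilde w\rangle$ for every $i$. Since $y$ is independent of $i_t$,
$$\mathbb E|\phi_{i_t}(y)|\le\mathbb E\phi_{i_t}(y)+2H\le A+2H .$$
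Therefore
$$\mathbb E\big[\omega_t(\phi_{i_t}(z_t)-\phi_{i_t}(y))\big]\ge\Delta_t-\mathbb E\Delta(y)-4\delta(A+2H).$$
Convexity and smoothness at $\hat w_t$ give
$$\langle g_t,x_t-y\rangle\ge\phi_{i_t}(z_t)-\phi_{i_t}(y)-\tfrac L2\|\hat w_t-z_t\|^2-\|g_t\|\,\|x_t-z_t\|.$$
Expand $\|x_{t+1}-y\|^2$, and use Lemma 8 together with $\eta\tau G^2\le8\rho A$. This yields
$$\Delta_t-\mathbb E\Delta(y)\le\frac{\|x_t-y\|_E^2-\|x_{t+1}-y\|_E^2}{2\eta}+C(\rho A+\delta H).\tag{5}$$

*Suffix averages.* We follow the technique of Shamir and Zhang (2013). Fix $t<m$. For $1\le j\le t+1$, put $k=t-j+1$ and let $M_j$ be the mean of $\Delta_k,\dots,\Delta_t$. Sum (5) over these indices, first with $y=z_k$ and then with $y=w^*$. In the first sum, use
$$\|x_k-z_k\|_E^2-\|x_{t+1}-z_k\|_E^2\le2\|x_k-z_k\|_E\|x_{t+1}-x_k\|_E\le16j\eta^2\tau G^2 .$$
With $\mathcal E=C(\rho A+\delta H)$, we obtain
$$M_j\le\Delta_{t-j+1}+\mathcal E,\qquad M_j\le\frac{9A}{\eta\mu j}+\mathcal E.\tag{6}$$
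Since $jM_j=(j+1)M_{j+1}-\Delta_{t-j}$, the first bound implies $M_j\le M_{j+1}+\mathcal E/j$ for $j\le t$.

Let $\alpha=1/2000$, and set
$$j_0=\min\Big\{t+1,\Big\lceil\frac{\alpha}{\eta L}\Big\rceil\Big\},\qquad j_1=\min\Big\{t+1,\Big\lceil\frac1{\alpha\eta\mu}\Big\rceil\Big\}.$$
Smoothness gives
$$\Delta(a)\le2\Delta(b)+L\|a-b\|^2\qquad\text{for all }a,b.\tag{7}$$
As $\|z_t-z_{t-j}\|_E\le2j\eta G$, averaging (7) over $0\le j<j_0$ gives $\Delta_t\le2M_{j_0}+32\alpha^2A$. As $j_1/j_0\le C\kappa$, we also have $M_{j_0}\le M_{j_1}+C\ell\mathcal E$.

By (6), $M_{j_1}\le9\alpha A+\mathcal E$ if $t+1\ge1/(\alpha\eta\mu)$, and $M_{j_1}\le\Delta_0+\mathcal E$ otherwise. Finally, $\ell\mathcal E\le C\ell\rho A+C\sqrt{AQ}$. When $\ell\rho$ is small, all the terms in $\mathcal E$ thus add up to at most $\alpha A+CQ$, and to at most $\alpha A$ for quadratic $F$. Hence
$$\Delta_t\le2\Delta_0\,\mathbf 1_{t+1<1/(\alpha\eta\mu)}+51\alpha A+CQ .$$

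Maximizing over $t$ gives the bound on $A$. Next take $t=m-1$, and apply (7) with $\|x_m-z_{m-1}\|_E\le6\eta\tau G$. This gives
$$\mathbb E\Delta(x_m)\le(102\alpha+288\rho^2)A+CQ\le A/12+CQ,$$
and the second bound follows. ∎

### The gradient at the end of a stage

Let $T(w)=w-\eta\nabla F(w)$, which is nonexpansive. We need a discrete form of the regularizing estimate for gradient flows (Brezis 1973). The coefficient of $\|\nabla F(y)\|$ must be exactly one, so we include a proof.

**Lemma 10.** For all $x,y$ and $n\ge1$,
$$\|\nabla F(T^nx)\|\le\|\nabla F(y)\|+\frac{2\|x-y\|}{\eta n}.$$

*Proof.* Let $a_k=T^kx$ and $d_k=\nabla F(a_k)$. Since $T$ is nonexpansive, $\|d_k\|$ is nonincreasing. The standard inequality (Nesterov 2004)
$$F(a)\ge F(b)+\langle\nabla F(b),a-b\rangle+\tfrac1{2L}\|\nabla F(a)-\nabla F(b)\|^2$$
and $\eta\le1/L$ give $F(a_k)-F(a_{k+1})\ge\frac\eta2(\|d_k\|^2+\|d_{k+1}\|^2)$. Consequently, for $k<n$,
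$$\|a_k-a_n\|^2-\|a_{k+1}-a_n\|^2\ge2\eta\big(F(a_k)-F(a_n)\big)-\eta^2\|d_k\|^2\ge\eta^2(2n-2k-1)\|d_n\|^2 .$$
Summing over $k$ gives $\eta n\|d_n\|\le\|x-T^nx\|$. The right side is at most
$$\|y-T^ny\|+2\|x-y\|\le\eta n\|\nabla F(y)\|+2\|x-y\|.\qquad∎$$

**Lemma 11.** Let $\nu^2=\rho^2+\eta L$. If $m\ge8/(\eta\mu)$, then
$$\mathbb E\|\nabla F(x_m)\|^2\le C(\mu+\ell^2\nu^2L)A.$$

*Proof.* The vectors $\xi_t=\nabla\phi_{i_t}(z_t)-\nabla F(z_t)$ are martingale differences with $\|\xi_t\|_E\le G$. We have $x_{t+1}=Tx_t-\eta\xi_t+\eta b_t$, where
$$b_t=(1-\omega_t)g_t+\big(\nabla\phi_{i_t}(z_t)-g_t\big)+\big(\nabla F(x_t)-\nabla F(z_t)\big).$$
Lemma 8 gives $\|b_t\|_E\le8\rho G$.

Fix $t$, and define the adapted sequence $y_t=z_t$, $y_{s+1}=Ty_s-\eta\xi_s$. Nonexpansiveness and the martingale property give
$$\|y_{t+n}-T^nz_t\|_E\le\eta\sqrt n\,G,\qquad\|x_{t+n}-y_{t+n}\|_E\le4\eta\tau G+8\eta n\rho G .$$
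Also $\|T^nz_t-T^nx_t\|_E\le4\eta\tau G$. If $n\ge1/(\eta L)$, then $\tau\le n\rho$ and $\sqrt n\le n\sqrt{\eta L}$. For such $n$, with $t+n\le m$,
$$\|x_{t+n}-T^nx_t\|_E\le17\eta n\nu G.\tag{8}$$

Let $n_j=2^j\lceil1/(\eta L)\rceil$ for $0\le j\le J=\lceil\log_2\kappa\rceil$. Then $1/(\eta\mu)\le n_J\le m/2$. Put $p_j=T^{n_j}x_{m-2n_j}$.

For $j\ge1$ we have $p_{j-1}=T^{n_{j-1}}x_{m-n_j}$. Lemma 10 with $y=p_j$, followed by (8), gives
$$\|\nabla F(p_{j-1})\|_E\le\|\nabla F(p_j)\|_E+68\nu G .$$
At the largest scale, Lemma 10 with $y=w^*$ gives $\|\nabla F(p_J)\|_E\le2\sqrt{18\mu A}$. At the smallest scale, $T^{n_0}p_0=T^{2n_0}x_{m-2n_0}$, so (8) gives
$$\|\nabla F(x_m)\|_E\le\|\nabla F(T^{n_0}p_0)\|_E+34\eta Ln_0\nu G\le\|\nabla F(p_0)\|_E+68\nu G .$$
Adding these inequalities proves the lemma, since $J+1\le C\ell$. ∎

### Combining the bounds

For quadratic $F$, Lemma 9 already proves Theorem 4. In general, Lemmas 9 and 11 give
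$$\mathbb E\,Q(x_m)\le C\big(\ell^2\delta^2+\ell^4\kappa\delta^2\nu^2\big)(\Delta_0+Q)\le\frac{\Delta_0+Q}{16C_1},$$
provided the constant $c$ in the theorem is small enough. Hence $V=\Delta+4C_1Q$ satisfies $\mathbb EV(x_m)\le V(\tilde w)/2$.

The hypotheses imply $\ell^4\kappa\delta^4\le c$. Thus $Q(w)\le2\ell^2\delta^2\kappa\,\Delta(w)\le2\sqrt{c\kappa}\,\Delta(w)$, and $\Delta\le V\le2\sqrt\kappa\,\Delta$ for small $c$. Iterating over the stages proves the theorem. ∎

## Appendix B: Proof of Theorem 5

Rescale the losses and the learning rate so that $L=6$, and write $\mu=\varepsilon^2$. Both (a) and (b) force $\kappa\ge C$. We may therefore assume that $\varepsilon$, $\eta$ and $\eta/\theta$ are below any fixed absolute constant.

### The two problems

Samples are pairs $(j,\sigma)$ with $\sigma=\pm1$, and the losses have the form $f_{j,\sigma}=q_j+\sigma h$. We write $(\cdot)_+$ for the coordinatewise positive part.

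In case (a), $j$ takes a single value, $w=(x,y)$, and
$$f_\sigma=\tfrac12(x+\sigma\varepsilon y)^2+\tfrac{1+\sigma}2(x+y)_+^2 .$$
Thus
$$F=\tfrac12\big(x^2+\varepsilon^2y^2+(x+y)_+^2\big),\qquad h=\varepsilon xy+\tfrac12(x+y)_+^2 .$$

In case (b), $j\in\{1,\dots,d\}$, where $d$ is sufficiently large in terms of $\eta$ and $\varepsilon$. Let $K_j$ be the closed convex cone
$$K_j=\big\{w:\sqrt{1-\varepsilon^2}\,w_j+\varepsilon\|w-w_je_j\|\le0\big\},$$
and set
$$f_{j,\sigma}=\tfrac{\varepsilon^2}2\|w\|^2+\tfrac12\operatorname{dist}^2(w,K_j)+\tfrac{1+\sigma}2\|w_+\|^2,\qquad h=\tfrac12\|w_+\|^2 .$$

In both cases the losses are nonnegative, convex, $6$-smooth and positively homogeneous of degree two. The average $F$ is $\varepsilon^2$-strongly convex, with $w^*=0$. The functions $F\pm h$ are convex and nonnegative.

### The schedule

We use two kinds of step. In a *serial step*, one task reads and is applied at once. In a *sorted round*, $n=1+\min\{\tau,\lfloor1/\theta\rfloor\}$ consecutive tasks read the same point. Those with $\sigma=+1$ are applied first and those with $\sigma=-1$ last, each group in order of issue.

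Any fixed sequence of such steps satisfies Assumption 3. It can occur with two workers, one holding the samples of each sign, because the protocol lets a worker start a new task while its earlier updates are in transit.

Put $a_r=(1-\theta)^{n-r}$, $W=\sum_{r=1}^na_r$ and $\gamma=\eta W$. By (3), a sorted round is a gradient step of size $\gamma$ on the convex, $6$-smooth function
$$\psi=W^{-1}\sum_ra_r\phi_{i_{(r)}}.$$
Let $B=W^{-1}\sum_ra_r\sigma_{(r)}$ and $\beta=-\mathbb EB$.

**Lemma 12.** We have $\gamma\le\eta/\theta$, $\;\delta/22\le\beta\le3/4$ and $\gamma\operatorname{Var}B\le3\eta$. Up to an additive constant,
$$\mathbb E\psi=F-\beta h+\beta\langle\nabla h(\tilde w),\cdot\rangle.\tag{9}$$

*Proof.* The choice of $n$ gives $\delta/2\le\theta(n-1)\le1$. Hence
$$n/3\le n/(1+n\theta)\le W\le\min\{n,1/\theta\}.$$
Let $M\sim\mathrm{Bin}(n,\frac12)$ count the positive signs. Then $\theta WB=2(1-\theta)^{n-M}-(1-\theta)^n-1$. Taking expectations and applying the mean value theorem for second differences,
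$$\theta W\beta=1-2(1-\tfrac\theta2)^n+(1-\theta)^n=\tfrac{\theta^2}4n(n-1)(1-\zeta)^{n-2}$$
for some $\zeta\in(0,\theta)$. The last factor lies in $[1/e,1]$, which gives the bounds on $\beta$.

As a function of $M$, $B$ is $(2/W)$-Lipschitz. Hence $\gamma\operatorname{Var}B\le\eta n/W\le3\eta$.

Finally, the sorting ignores $j$. Sample $(j,\sigma)$ therefore has expected weight $(1-\beta\sigma)/N$ in $\psi$, which gives (9). ∎

We also need a standard fact about constant-step SGD. The coupling argument is as in Dieuleveut, Durmus, and Bach (2020).

**Lemma 13.** Let $\psi_k$ be i.i.d. convex $L$-smooth functions from a finite family. Suppose that their mean $\Phi$ is $\mu'$-strongly convex with minimizer $w^\circ$, and that $\mathbb E\|\nabla\psi_k(w^\circ)\|^2\le\Sigma$. If $w_{k+1}=w_k-\gamma\nabla\psi_k(w_k)$ with $\gamma\le1/(2L)$, then
$$\mathbb E\Phi(w_k)-\Phi(w^\circ)\le2\gamma\Sigma+o(1)\qquad(k\to\infty).$$
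The $o(1)$ term depends only on $\gamma,\mu',L,\Sigma$ and an upper bound on $\|w_0-w^\circ\|$.

*Proof.* Let $r_k=\|w_k-w^\circ\|_E$. Cocoercivity gives
$$r_{k+1}^2\le r_k^2-\gamma\,\mathbb E\langle\nabla\Phi(w_k),w_k-w^\circ\rangle+2\gamma^2\Sigma .$$
Thus $r_k$ is bounded, and $\mathbb E\Phi(w_k)-\Phi(w^\circ)\le2\gamma\Sigma+(r_k^2-r_{k+1}^2)/\gamma$.

Cocoercivity also shows that two runs driven by the same functions contract in mean square by a factor $1-\gamma\mu'$ per step. Comparing runs started at $w_0$ and at $w_1$ gives $|r_{k+1}-r_k|\le(1-\gamma\mu')^{k/2}\|w_1-w_0\|_E$. ∎

### The two-stage cycle

Call $w\ne0$ *flat* if $F(w)\le512\varepsilon^2\|w\|^2$. For $R>0$, call $w$ *$R$-loaded* if $F(w)\le\varepsilon^2R^2$ and the vector $b=\beta\nabla h(w)$ satisfies
$$\|b\|\le2\varepsilon^2R,\qquad\langle b,v\rangle\le-\varepsilon^2R\quad\text{for some unit }v\text{ with }F(v)\le2\varepsilon^2 .$$
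The next two lemmas hold for all sufficiently large $m$, uniformly in the snapshot.

**Lemma 14.** From an $R$-loaded snapshot, a suitable stage ends, with probability at least $0.95$, at a flat point of norm at least $R/64$.

**Lemma 15.** From a flat snapshot $\tilde w$, a suitable stage ends, with probability at least $0.95$, at a point that is $R$-loaded for some $R\ge128\|\tilde w\|$.

These lemmas imply Theorem 5. Start at a flat point: $(0,-1)$ in case (a), or $-e_1$ in case (b), which is flat by (11) below. Alternate the two stages. Each pair of stages returns to a flat point of at least twice the norm, with conditional probability at least $0.9$. Hence
$$\mathbb E\|\tilde w^{2S}\|^2\ge(0.9\cdot4)^S\|\tilde w^0\|^2 .$$

### Proof of Lemma 14

By homogeneity, take $R=1$. Then $\|\tilde w\|\le\sqrt2$. Run $m\bmod n$ serial steps, which keep the iterate in a bounded set, and then use only sorted rounds.

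Let $\Phi=F-\beta h+\langle b,\cdot\rangle$, as in (9). Since $F-\beta h=(1-\beta)F+\beta(F-h)$, the function $\Phi$ is $\varepsilon^2/4$-strongly convex. Also $F/4\le F-\beta h\le2F$. Its minimizer satisfies
$$\Phi(w^\circ)\le\Phi(v/8)\le-\varepsilon^2/16 .$$

Any $w$ with $\Phi(w)\le-\varepsilon^2/32$ satisfies
$$\tfrac14F(w)+\tfrac1{32}\varepsilon^2\le2\varepsilon^2\|w\|.$$
This implies $1/64\le\|w\|\le16$ and $F(w)\le8\varepsilon^2\|w\|\le512\varepsilon^2\|w\|^2$. So every such $w$ has the required properties.

In particular, $F(w^\circ)\le128\varepsilon^2$. The expected sample weights are at most $2/N$, so Jensen's inequality and (1) give $\mathbb E\|\nabla\psi(w^\circ)\|^2\le C\varepsilon^2$. By Lemma 13, the final point $w$ has $\mathbb E\Phi(w)-\Phi(w^\circ)\le C\gamma\varepsilon^2$ for large $m$. By Markov's inequality, $\Phi(w)\le-\varepsilon^2/32$ with probability at least $1-C\gamma\ge0.95$. ∎

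### Proof of Lemma 15 in case (a)

Take $\|\tilde w\|=1$, and write $\tilde w=(\tilde x,\tilde y)$. Flatness gives $|\tilde x|\le32\varepsilon$ and $\tilde x+\tilde y\le32\varepsilon$. Hence $\tilde y=-1+O(\varepsilon^2)$, the hinge is inactive, and
$$\nabla h(\tilde w)=(-\varepsilon,0)+O(\varepsilon^2).$$
Let $k=\lfloor1/(1000\gamma)\rfloor$ and $s=k\gamma\in[\frac1{2000},\frac1{1000}]$. The stage consists of $m-kn$ serial steps followed by $k$ sorted rounds.

*The serial steps bring the iterate close to the origin.* A serial step maps $w=(x,y)$ to $w^+=(w'+w'')/2$, where $w'=(x',y')$ and
$$x'=(1-2\eta)x-2\eta\sigma\varepsilon(y-\tilde y),\qquad y'=(1-2\eta\varepsilon^2)y-2\eta\sigma\varepsilon(x-\tilde x),$$
$$w''=(1-\lambda)(x,y)+\lambda(-y,-x)\qquad\text{for some }\lambda\in\{0,4\eta\}.$$
Let $p=\lceil\ell\rceil$ and $Z(w)=x^{2p}+y^{2p}$. By convexity, $Z(w'')\le Z(w)$.

For $w'$, we use the two-point inequality $\mathbb E(u+\sigma u')^{2p}\le(u^2+2p\,u'^2)^p$ (Bonami 1970), which follows by comparing binomial coefficients. Hypothesis (a) gives $16p\eta\le1$. With $D=2^{14}p\eta\varepsilon^2$, the two-point inequality and then Jensen's inequality give
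$$\mathbb E\,x'^{2p}\le\big((1-2\eta)x^2+\eta\varepsilon^2y^2+\eta D\big)^p\le(1-2\eta)x^{2p}+\eta\varepsilon^2y^{2p}+\eta D^p,$$
$$\mathbb E\,y'^{2p}\le\big((1-2\eta\varepsilon^2)y^2+\eta\varepsilon^2x^2+\eta\varepsilon^2D\big)^p\le(1-2\eta\varepsilon^2)y^{2p}+\eta\varepsilon^2x^{2p}+\eta\varepsilon^2D^p.$$
Therefore
$$\mathbb EZ(w^+)\le(1-\eta\varepsilon^2/2)Z(w)+\eta D^p .$$
For large $m$, the point $w_0$ reached after the serial steps has $\mathbb EZ(w_0)\le3\varepsilon^{-2}D^p\le3(eD)^p$. With probability at least $0.99$,
$$\|w_0\|\le C\sqrt D\le C\varepsilon\sqrt{\eta\ell}.\tag{10}$$

*The sorted rounds push it into the hinge.* With i.i.d. copies $B_r$ of $B$, the rounds are
$$w_{r+1}=w_r+\gamma B_r\nabla h(\tilde w)-\gamma\nabla(F+B_rh)(w_r).$$
By Lemma 12, $k\gamma^2\operatorname{Var}B\le3s\eta$. By Kolmogorov's inequality, with probability at least $0.99$, all partial sums of $\gamma(B_r+\beta)$ have absolute value at most $\sqrt\eta$.

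Work on these two events, and put $a=s\beta\varepsilon$. Hypothesis (a) gives $\sqrt{\eta\ell}\le22\sqrt c\,\beta$. For small $c$ and $\varepsilon$, it follows from (10) that
$$\Big\|w_0+\gamma\sum_{r'<r}B_{r'}\nabla h(\tilde w)-\frac rk(a,0)\Big\|\le\frac a{100}\qquad(0\le r\le k).$$
Since $\|\nabla(F+B_rh)(w)\|\le6\|w\|$, the remaining terms add up to at most $6s\max_r\|w_r\|$. Hence $\max_r\|w_r\|\le1.02a$ and $\|w_k-(a,0)\|\le a/50$.

Both coordinates of $\nabla h(w_k)$ now lie in $[0.9a,1.1a]$, and $F(w_k)\le3\|w_k\|^2\le\varepsilon^2$. Set
$$R=\frac{0.9a\beta}{\varepsilon^2}=\frac{0.9s\beta^2}{\varepsilon}.$$
This is at least an absolute constant times $\sqrt{\kappa\delta^4}$, so $R\ge128$ by (a). Thus $w_k$ is $R$-loaded, with $v=(0,-1)$. ∎

### Proof of Lemma 15 in case (b)

Let $\chi_j=\frac12\operatorname{dist}^2(\cdot,K_j)$, whose gradient is $1$-Lipschitz. Put $\varepsilon'=\varepsilon\sqrt{1-\varepsilon^2}$. If $w_j=0$, projecting onto $K_j$ gives
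$$\operatorname{dist}(w,K_j)=\varepsilon\|w\|,\qquad\nabla\chi_j(w)=\varepsilon^2w+\varepsilon'\|w\|e_j .$$
The first identity implies $\operatorname{dist}(w,K_j)\le\varepsilon\|w\|+|w_j|$ for all $w$. So, for $d\ge2/\varepsilon^2$,
$$F(v)\le\tfrac32\varepsilon^2+\tfrac1d\le2\varepsilon^2\qquad\text{for every unit vector }v\le0.\tag{11}$$
The second identity implies $|\partial_j\chi_j(w)-\varepsilon'\|w\||\le2|w_j|$. For $j'\ne j$, the function $\chi_{j'}$ is even in $w_j$, so $|\partial_j\chi_{j'}(w)|\le|w_j|$. Together these give
$$\big|\partial_jf_{j',\sigma}(w)-\mathbf 1_{j=j'}\,\varepsilon'\|w\|\big|\le5|w_j|.\tag{12}$$

Take $\|\tilde w\|=1$. Run the whole stage serially, with iterates $w^t$, and let $k=\lfloor1/(10\eta)\rfloor$.

*The last $k$ iterates are small.* Flatness and (1) give $\mathbb E\|\nabla\phi_i(0)\|^2\le C\varepsilon^2$. By Lemma 13, for large $m$,
$$\mathbb EF(w^t)\le C\eta\varepsilon^2\qquad(m-k\le t\le m).$$
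Each step is nonexpansive, so it increases the norm by at most $\eta\|\nabla\phi_{i_t}(0)\|$. Hence $\mathbb E\max_{m-k\le t\le m}\|w^t\|\le C(\sqrt\eta+\varepsilon)$. With probability at least $0.98$, this maximum is at most $1/2$ and $F(w^m)\le\varepsilon^2$.

*The last $k$ samples use fresh coordinates.* Their indices $j$ are uniform and independent of $w^{m-k}$. A vector of norm at most one has at most $\sqrt d$ coordinates that exceed $d^{-1/4}$ in absolute value. So, outside an additional event of probability at most $k^2/d+2k/\sqrt d\le0.01$, these indices are distinct and satisfy
$$|\tilde w_j|\le d^{-1/4},\qquad|w^{m-k}_j|\le d^{-1/4}.$$

*Each such coordinate is pushed into the hinge.* Work on these events, and fix one of the $k$ indices $j$. Apply (12) to the three terms of $\nabla\phi_{i_t}(w^t)$. Writing $j_t$ for the index drawn at step $t$, we get, for $m-k\le t<m$,
$$w^{t+1}_j\ge w^t_j-5\eta|w^t_j|+\tfrac12\eta\varepsilon'\,\mathbf 1_{j_t=j}-11\eta d^{-1/4}.$$
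The map $u\mapsto u-5\eta|u|$ is increasing and $(1+5\eta)$-Lipschitz, and $5\eta k\le1/2$. Therefore, for large $d$,
$$w^m_j\ge\tfrac12(1-5\eta)^k\eta\varepsilon'-Cd^{-1/4}\ge\eta\varepsilon/5 .$$

It follows that $X=\|w^m_+\|\ge\sqrt k\,\eta\varepsilon/5\ge\varepsilon\sqrt\eta/25$. Set $R=\beta X/\varepsilon^2$. This is at least an absolute constant times $\sqrt{\kappa\delta^2\eta L}$, so $R\ge128$ by (b). Since $\nabla h(w^m)=w^m_+$, (11) shows that $w^m$ is $R$-loaded, with $v=-w^m_+/X$. ∎
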